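# KSD Goodness-of-fit Test with Learned Kernels: Exact Level without Data Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a Kernel Stein Discrepancy (KSD) test can learn its kernel without data splitting, by any algorithm and over any collection, and still have level $\alpha$ at every sample size. It needs no model samples, no normalising constant and no bound on the score. The test, called KSDFlow, first solves a differential equation driven by the score of the model $p$, which turns a sample from $q$ into pairs $(Y_i,G_i)$. Under the null, the $G_i$ are exactly i.i.d. standard Gaussian and independent of the $Y_i$. For $q$ near $p$, the pairs are close in total variation to a Gaussian regression sample whose regression function approximates $q/p-1$. The error bound does not depend on the sample size, and it applies to all learning algorithms at once. We deduce an oracle inequality for uncountable collections of kernels, show that the transform loses no information against local alternatives, and obtain adaptive minimax rates over smooth classes, up to an iterated logarithm.

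## 1 Introduction

The power of a kernel test depends on its kernel, so one would like to learn the kernel from the data. In two-sample testing, any learning procedure can be calibrated by rerunning it on permuted data. Goodness-of-fit testing with the KSD (Chwialkowski et al., 2016; Liu et al., 2016) has no such symmetry (Schrab, 2025). Feature locations and neural critics are therefore learned on held-out data (Jitkrittum et al., 2017; Grathwohl et al., 2020), which leaves fewer points for testing.

Schrab, Guedj and Gretton (2022) avoid splitting by aggregating a finite collection of kernels. Their test, KSDAgg, is calibrated either with model samples or, asymptotically, with a wild bootstrap. They leave open how to optimise over uncountable collections, and how to learn feature locations, without splitting (their Appendix G). We address both questions by transforming the sample so that the test statistic is itself a wild bootstrap draw.

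**Related work.** Kübler et al. (2020) learn combinations of finitely many kernels for linear-time statistics, with asymptotic level. Biggs et al. (2023) avoid splitting in two-sample testing by using permutations. Imai and Koike (2025), Decker et al. (2025) and Cai and Hu (2026) approximate the joint law of many quadratic statistics, with errors that grow with their number. Some such restriction is unavoidable for the usual wild bootstrap (Proposition 3.4). Hagrass et al. (2024) construct minimax optimal regularised KSD tests, which split the sample and have asymptotic level. Martinez-Taboada and Ramdas (2025) obtain non-asymptotic level by sequential betting, given pointwise bounds on the Stein kernel.

The Markov chain tests of Besag and Clifford (1989) are exact for any statistic. They require a chain for each replicate, and their power depends on how well it mixes. We instead obtain an explicit null law from a single trajectory, together with a total variation description under alternatives. Reductions of density problems to Gaussian ones go back to Nussbaum (1996). Ours uses only the score and has no error under the null.

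The construction borrows four ideas. The points move in a weighted Stein variational gradient direction (Liu and Wang, 2016). Auxiliary Gaussian variables keep the model invariant, as in deterministic thermostats (Hoover, 1985; Kusnezov et al., 1990). The schedule of the coupling comes from adiabatic passage in three-level quantum systems (Bergmann et al., 1998). Finally, the comparison with a product law rests on a cancellation like that of Jabin and Wang (2018).

**Contributions.** Our main results are Theorems 3.1 and 3.2, which reduce score-based goodness-of-fit testing to Gaussian regression. They give level $\alpha$ for every learner and identify its power (Corollary 3.3). We then derive an oracle inequality for arbitrary collections (Theorem 3.5), an equivalence of experiments (Theorem 3.6), and uniform separation rates (Theorem 3.7). Limitations are discussed in Appendix C.

## 2 Notation

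We observe i.i.d. points $X_1,\dots,X_N$ from a density $q$ on $\mathbb R^d$, and test $\mathcal H_0: q=p$. We can evaluate the score $s=\nabla\log p$. For a kernel $k$, let
$$\xi_k(x,y)=k(x,y)s(y)+\nabla_yk(x,y),\qquad h_k(x,y)=s(x)^\top\xi_k(x,y)+\operatorname{div}_x\xi_k(x,y).$$
The Stein kernel $h_k$ is symmetric and positive semidefinite. The Stein identity is $\mathbb E_p[h_k(x,X)]=0$.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(p)$, and set
$$u=\frac qp-1,\qquad T_kf=\int h_k(\cdot,y)f(y)p(y)\,dy,\qquad C_k=\mathbb E_{p,p}[h_k(X,Y)^2].$$
Under the Stein identity, $\mathrm{KSD}_k^2:=\mathbb E_{q,q}[h_k(X,Y)]=\langle u,T_ku\rangle$. Also $\|T_k\|_{\rm op}\le\sqrt{C_k}$.

The transform uses a *base kernel* $k_0$ and a time horizon $\tau$. We write $\xi,h,T$ for $\xi_{k_0},h_{k_0},T_{k_0}$. The kernels used for testing need not be related to $k_0$. Our bounds involve
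$$\varepsilon^2=\|u\|^2+\mathbb E_q\big|\nabla\log(q/p)\big|^2,\qquad \delta=\big\|(I+\tau^2T^2)^{-1/2}u\big\|+\tau^2\varepsilon^2. \tag{1}$$
Thus $\varepsilon^2$ is the sum of the $\chi^2$ and Fisher divergences. For the base kernels of Appendix B, the first term of $\delta$ tends to zero as $\tau\to\infty$. Unless stated otherwise, $C$ is an absolute constant which may change between lines.

## 3 Construction of tests and bounds

We first define the transform and describe its output under both hypotheses. We then build tests from it.

### 3.1 Gaussian transform

Let $\omega=\pi/(2\tau)$, $\sigma_t=\sin\omega t$ and $\gamma_t=\cos\omega t$. Start from $X_i(0)=X_i$ and independent standard Gaussians $A_i(0),G_i(0)$. On $[0,\tau]$, solve
$$
\begin{aligned}
\dot X_i&=\frac{\sigma_t}{N}\sum_{j\ne i}A_j\,\xi(X_i,X_j),\\
\dot A_i&=\frac1N\sum_{j\ne i}(\sigma_t-\gamma_tG_j)\,h(X_i,X_j),\\
\dot G_i&=\frac{\gamma_t}{N}\sum_{j\ne i}A_j\,h(X_i,X_j).
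\end{aligned}\tag{2}
$$
The output is $Y=(X_i(\tau))_{i\le N}$ and $G=(G_i(\tau))_{i\le N}$.

**Theorem 3.1.** *Suppose the assumptions of Appendix A.1 hold. Then (2) almost surely has a unique solution on $[0,\tau]$. If $q=p$, then at every time $t$ the triples $(X_i(t),A_i(t),G_i(t))$ are i.i.d. with law $p\otimes\mathcal N(0,1)\otimes\mathcal N(0,1)$. In particular, $G\sim\mathcal N(0,I_N)$ is independent of $Y$.*

Under an alternative, the flow moves the discrepancy out of the positions and into the means of the $G_i$.

**Theorem 3.2.** *Suppose the assumptions of Appendix A.2 hold. There exist a density $\bar q$ and a function $\eta$, neither depending on $N$, such that*
$$\|\eta-u\|+\|\bar q/p-1\|\le C\delta,\qquad \sup|\eta|\le C\tau\varepsilon, \tag{3}$$
*and, for every $N$,*
$$\mathrm{TV}\Big(\mathrm{Law}\big((Y_i,G_i)_{i\le N}\big),\ \mathrm{Law}\big((Y_i',\eta(Y_i')+Z_i)_{i\le N}\big)\Big)\le C\tau^2\varepsilon, \tag{4}$$
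*where the $Y_i'\sim\bar q$ and $Z_i\sim\mathcal N(0,1)$ are all independent. Moreover, $\bar q/p$ lies between $e^{-C\tau\varepsilon}\inf(q/p)$ and $e^{C\tau\varepsilon}\sup(q/p)$.*

The proofs are in Appendices D.1 and D.2. The right-hand side of (4) does not involve $N$. The theorem therefore covers alternatives with $N\|u\|^2$ arbitrarily large, which is the regime in which a rich kernel can be learned.

### 3.2 Learned test

Let $S(Y,G)$ be any measurable statistic. For example, $S$ may train a deep kernel $k$ by gradient ascent on a normalised version of
$$\sum_{i\ne j}G_iG_j\,h_k(Y_i,Y_j), \tag{5}$$
and return the value it reaches. The optimiser need not converge. It may be randomised, with an independent seed for each run.

> **Algorithm 1: KSDFlow**
>
> **Inputs:** sample, score, base kernel $k_0$, horizon $\tau$, statistic $S$, level $\alpha$, integer $B$.
>
> 1. Solve (2) to obtain $(Y,G)$.
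> 2. Draw $G^1,\dots,G^B$ independently from $\mathcal N(0,I_N)$.
> 3. Reject $\mathcal H_0$ if $1+\#\{b:S(Y,G^b)\ge S(Y,G)\}\le\alpha(B+1)$.

**Corollary 3.3.** *Under the assumptions of Appendix A.1, KSDFlow has type I error at most $\alpha$ for every $S$ and $N$. Under those of Appendix A.2, its power is within $C\tau^2\varepsilon$ of the power of steps 2 and 3 applied to the regression sample in (4).*

Indeed, under the null, $G,G^1,\dots,G^B$ are i.i.d. given $Y$, so the $B+1$ statistics are exchangeable. The second claim follows from (4).

Anything computed from $Y$ alone, such as a median bandwidth, a covariance operator or an unsupervised representation, needs to be computed only once.

Without the transform, rerunning the optimisation under the wild bootstrap can fail even when only one bandwidth is optimised.

**Proposition 3.4.** *Let $p=\mathcal N(0,1)$, $\psi(x)=\sin x+\frac12\sin 2x$ and $k_\lambda(x,y)=\lambda^2\psi(x/\lambda)\psi(y/\lambda)$. Consider the test which compares*
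$$\sup_{0<\lambda\le N^{-2}}\ \sum_{i\ne j}e_ie_j\,h_{k_\lambda}(X_i,X_j)$$
*at $e=(1,\dots,1)$ with its values at $B$ Rademacher vectors, as in step 3. For fixed $B\ge1/\alpha$, its type I error tends to one.*

### 3.3 Kernel selection

Let $\mathcal K$ be any collection of kernels. Let $H_k$ be the matrix with entries $h_k(Y_i,Y_j)\mathbb 1(i\ne j)$, and take
$$S(Y,G)=\sup_{k\in\mathcal K}\frac{G^\top H_kG}{\|H_k\|_F}, \tag{6}$$
with $0/0=0$. Let $\mathsf N(r;Y)$ be the covering number of $\{H_k/\|H_k\|_F:k\in\mathcal K\}$ at radius $r$ in Frobenius norm, and set
$$\Gamma=1+\sup_Y\int_0^2\log\mathsf N(r;Y)\,dr.$$

**Theorem 3.5.** *Suppose the assumptions of Appendix A.3 hold. There is an absolute constant $C$ such that, if some $k\in\mathcal K$ satisfies*
$$\mathrm{KSD}_k^2\ \ge\ C\left(\|T_k\|_{\rm op}\,\delta^2+\Big(\Gamma+\log\frac1\alpha\Big)\frac{\sqrt{C_k}}{\beta N}\right), \tag{7}$$
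*then KSDFlow with statistic (6) has type II error at most $\beta+C\tau^2\varepsilon$.*

The second term of (7) has the form found by Schrab et al. (2022, Theorem 3.3), with $\Gamma$ in place of their logarithmic weight. For a finite collection, $\Gamma\le1+2\log|\mathcal K|$. For the inverse multiquadric kernels $(1+|\Lambda(x-y)|^2)^{-1/2}$, with $\Lambda$ ranging over all $d'\times d$ matrices, $\Gamma\le Cdd'\log N$ (Appendix D.4). Feature locations $v_1,\dots,v_J$ are learned by taking the kernels $\sum_{j}k(x,v_j)k(y,v_j)$.

The condition can hold even when $\Gamma$ is proportional to $N$. Suppose that, for a constant $\kappa$, we have $u=Tw$ with $\|w\|\le\kappa\|u\|$, and $\mathrm{KSD}_k^2\ge\sqrt{C_k}\|u\|^2/\kappa$ for some $k\in\mathcal K$. For small $\|u\|$, we then have $\varepsilon\le2\kappa\|u\|$ and $\delta\le\kappa\|u\|/\tau+\tau^2\varepsilon^2$. With $\tau$ a large constant, the type II error is at most $2\beta$ whenever $C'\Gamma/N\le\|u\|^2\le c'$. Here $C'$ and $c'$ depend only on $\kappa,\alpha,\beta$.

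### 3.4 Equivalence with Gaussian regression

We next show that exactness costs no information against local alternatives. Let $\mathsf R_u$ be the law of $(Y',u(Y')+Z)$, where $Y'\sim p$ and $Z\sim\mathcal N(0,1)$ are independent.

**Theorem 3.6.** *Suppose the assumptions of Appendix A.2 hold.*

*(i) The law of $(Y,G)$ is within $C(\tau^2\varepsilon+\sqrt N\delta)$ of $\mathsf R_u^{\otimes N}$ in total variation. Conversely, take a sample from $\mathsf R_u$, append independent standard Gaussians $A_i$, and solve (2) backwards. The law of the resulting positions is within the same distance of $q^{\otimes N}$.*

*(ii) Suppose that the null space of $T$ consists of the constants. Let $u=f/\sqrt N$ for a fixed bounded, centred $C^1$ function $f$ with $|\nabla f|\in L^2(p)$. If $\tau\to\infty$ and $\tau=o(N^{1/4})$, then the bound in (i) tends to zero. For any fixed finite collection satisfying the kernel conditions of Appendix A.3, KSDAgg run on the statistics (5) and their Gaussian replicates then has the same limiting power as KSDAgg run on the original data with model samples.*

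In the setting of (ii), the statistic $\sum_iG_if(Y_i)$ attains the Neyman–Pearson power for the original $N$ observations.

### 3.5 Uniform separation rates over smooth classes

Since the null law is known, some tests need no bootstrap. Let $\Pi_M$ project onto the leading $\min(M,N)$ eigenvectors of the full Gram matrix $(h(Y_i,Y_j))_{i,j}$. Under the null, $|\Pi_MG|^2$ is exactly chi-squared.

Let $L=\lceil\log_2N\rceil$. Run this chi-squared test at level $\alpha/L^2$ for every $\tau,M\in\{2,4,\dots,2^L\}$, and reject if any of these tests rejects.

**Theorem 3.7.** *Under the assumptions of Appendix A.1, this test has level $\alpha$ for every $N$. Suppose also that the base kernel satisfies the bounds of Appendix A.2, and that the eigenvalues of $T$ satisfy $\lambda_r\le\kappa r^{-b}$ for some $b>1$. For $\theta>4$ and $\beta\in(0,1)$, there are $C',c'>0$, depending only on $\alpha,\beta,\theta,b,\kappa$, with the following property. For $N\ge16$, the type II error is at most $\beta$ whenever $u=T^\theta w$, $\|w\|\le1$ and*
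$$C'\left(\frac{\sqrt{\log\log N}}{N}\right)^{4\theta b/(4\theta b+1)}\le\|u\|^2\le c'.$$

When $\lambda_r\asymp r^{-b}$, the rate $N^{-4\theta b/(4\theta b+1)}$ is the minimax rate identified by Hagrass et al. (2024). Their results cover smaller values of $\theta$. The test above knows neither $\theta$ nor $b$, does not split the data, and has non-asymptotic level.

## 4 Implementation

One evaluation of the right-hand side of (2) takes $N$ score evaluations and $O(N^2d)$ further operations. The cost is linear in $N$ for a base kernel of fixed finite rank. Algorithm 1 solves the equation once, whatever $B$ and $\mathcal K$.

Our theorems concern the exact solution, but the level can also be certified for a numerical one. Let $\mu$ be the null density of the full state. Suppose the numerical solution map $\widetilde\Phi$ is $C^1$ and injective on an open set $O$. The ratio
$$W(\mathbf z)=\mu(\widetilde\Phi\mathbf z)\,|\det\nabla\widetilde\Phi(\mathbf z)|\,/\,\mu(\mathbf z)$$
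does not involve the normalising constant of $p$. For $c\in(0,1)$ and any measurable set $E$, a change of variables gives
$$\mu\big(O\cap\{W\ge c\}\cap\widetilde\Phi^{-1}E\big)\le\mu(E)/c.$$
So the level remains at most $\alpha$ if step 3 is run at level $c\alpha$ and rejection is allowed only on $O\cap\{W\ge c\}$. For the exact solution, $W=1$. We report no experiments.

# Supplementary material

## A Assumptions

### A.1 Assumptions for all results

- $N\ge2$, $p>0$ on $\mathbb R^d$, and $\log p$ is $C^2$.
- The base kernel is $C^3$, and $\mathbb E_{p,p}[\,|\xi|+|h|\,]<\infty$.

### A.2 Assumptions for Theorems 3.2 and 3.6

- The assumptions of Appendix A.1.
- $\xi$, $h$ and their derivatives in $x$ and in $y$ are bounded by one, in Euclidean or operator norm.
- $q$ is positive and $C^1$.
- $\tau\ge1$ and $\tau\varepsilon\le1$.

### A.3 Assumptions for Theorem 3.5

- The assumptions of Appendix A.2, and $q\le2p$.
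- Every $k\in\mathcal K$ satisfies the Stein identity and $0<C_k<\infty$.
- The supremum in (6) is measurable.
- $\alpha,\beta\in(0,1)$ and $B\ge2/\alpha$.

## B Choice of base kernel

The kernel bounds in Appendix A.2 do not restrict the model, because the base kernel can be tilted in the usual way. Take
$$k_0(x,y)=c\,w(x)w(y)e^{-|x-y|^2},$$
where $w>0$ is smooth, and $w$, $ws+\nabla w$ and their first derivatives are bounded. The bounds then hold for small $c$. For a Lipschitz score, $w(x)=(1+|x|^2)^{-1/2}$ works. In general, take a locally finite sum of bump functions with sufficiently small coefficients.

For this kernel, the null space of $T$ consists of the constants. Indeed, $\langle f,Tf\rangle$ is the squared RKHS norm of $\int\xi(\cdot,y)f(y)p(y)\,dy$. If it vanishes, then the tempered distribution $f\nabla(wp)-\nabla(fwp)=-wp\nabla f$ has zero convolution with a Gaussian. Taking Fourier transforms shows that this distribution is zero, so $f$ is constant. Since $u$ is centred, it follows that $\|(I+\tau^2T^2)^{-1/2}u\|\to0$ as $\tau\to\infty$.

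## C Limitations and distant alternatives

The constants in Theorem 3.2 are absolute, but the dimension and the geometry of $p$ enter through the spectrum of $T$. A component of $u$ with eigenvalue $\lambda$ is transferred only when $\tau\gtrsim1/\lambda$. Mixture weights of well-separated modes, for instance, require a very long horizon. We have not optimised the powers of $\tau$ in our bounds, which cause the restriction $\theta>4$.

The power bounds concern a neighbourhood of $p$ which, for fixed $\tau$, does not shrink with $N$. Consistency against distant alternatives can be added at an arbitrarily small cost $\alpha'$ in level. Let $Z_j=N^{-1/2}\sum_iA_i(2^{-j}\tau)$, which is standard Gaussian under the null by Theorem 3.1. Reject also if $Z_j$ exceeds its upper $2^{-j}\alpha'$ quantile for some $1\le j\le\log_2N$.

To see that this test is consistent, assume the kernel bounds of Appendix A.2. Fix a positive $C^1$ density $q$ with $\varepsilon<\infty$ and $\mathrm{KSD}_{k_0}>0$. For small $t$, Steps 1 and 2 of Appendix D.2 apply with constants depending on $q$, and give $\mathrm{TV}(\mathrm{Law}(\mathbf z(t)),\nu_t^{\otimes N})\le C_qt$. Equation (9) gives $m_t,n_t=O(t^2)$, and hence
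$$\int m_tq=\tfrac12\omega t^2\,\mathrm{KSD}_{k_0}^2+O(t^3)>0.$$
By the law of large numbers, the limit inferior of the power is at least $1-C_q2^{-j}\tau$ for every large $j$. So the power tends to one.

## D Proofs

We identify measures with their densities. Write
$$z=(x,a,g),\qquad \nu=p\otimes\mathcal N(0,1)\otimes\mathcal N(0,1),\qquad \mu=\nu^{\otimes N}.$$
We use the fact that $\int\operatorname{div}V=0$ for an integrable $C^1$ field $V$ with integrable divergence. Under Appendix A.2, this gives the Stein identity for $h$.

### D.1 Proof of Theorem 3.1

Equation (2) reads $\dot z_i=N^{-1}\sum_{j\ne i}v_t(z_i,z_j)$, where
$$v_t(z,z')=\big(\sigma_ta'\xi(x,x'),\ (\sigma_t-\gamma_tg')h(x,x'),\ \gamma_ta'h(x,x')\big).$$
We have $\nabla\log\nu=(s(x),-a,-g)$, and the last two components of $v_t$ do not depend on $(a,g)$. Therefore
$$\Delta_t(z,z'):=\frac{\operatorname{div}_z\big(\nu(z)v_t(z,z')\big)}{\nu(z)}=h(x,x')\big[(\sigma_t-\gamma_tg)a'-(\sigma_t-\gamma_tg')a\big]. \tag{8}$$
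This is antisymmetric in $(z,z')$. Hence the full vector field $V_t$ of (2), which is $C^1$, satisfies
$$\operatorname{div}(\mu V_t)=\frac\mu N\sum_{i\ne j}\Delta_t(z_i,z_j)=0.$$

Let $\Omega_t$ be the open set of initial states whose solution exists beyond time $t$. By Liouville's formula, the flow $\Phi_t$ maps $\Omega_t$ injectively onto its image and preserves $\mu$. Thus
$$\int_0^\tau\!\!\int_{\Omega_t}|V_t\circ\Phi_t|\,d\mu\,dt\le\int_0^\tau\!\!\int|V_t|\,d\mu\,dt<\infty.$$
Almost every trajectory therefore has finite length, and cannot explode by time $\tau$. Since $\mu$ has a positive density, this holds under any $q$. Finally, $\Omega_t$ and its image have full measure, so $\Phi_t$ maps $\mu$ to $\mu$. ∎

### D.2 Proof of Theorem 3.2

**Step 1: a product approximation.** Starting from $\varphi_0(x)=x$ and $m_0=n_0=0$, solve
$$
\begin{aligned}
\dot\varphi_t(x)&=\sigma_t\int\xi(\varphi_t(x),\varphi_t(y))\,m_t(y)\,q(y)\,dy,\\
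\dot m_t&=K_t\circ\varphi_t,\qquad \dot n_t=\gamma_t\,F_t\circ\varphi_t,
\end{aligned}\tag{9}
$$
where
$$F_t(x)=\int h(x,\varphi_t(y))\,m_t(y)\,q(y)\,dy,\qquad K_t(x)=\int h(x,\varphi_t(y))\,(\sigma_t-\gamma_tn_t(y))\,q(y)\,dy.$$
This is an ordinary differential equation for $(\varphi_t-\mathrm{id},m_t,n_t)$ in the space of bounded continuous functions. It is locally Lipschitz with linear growth, so it has a global solution.

Let $\nu_t$ be the law of $(\varphi_t(X),A+m_t(X),G+n_t(X))$, where $X\sim q$ and $A,G$ are independent standard Gaussians. Let $q_t$ be its first marginal. By (9), $\nu_t$ is transported by the field
$$\bar v_t(z)=\int v_t(z,z')\,\nu_t(dz').$$
This field is bounded and $C^1$ with bounded derivative. Its flow $z_0\mapsto z_t$ is therefore a $C^1$ diffeomorphism, as is $\varphi_t$. By (8),
$$\bar\Delta_t(z):=\frac{\operatorname{div}(\nu\bar v_t)}{\nu}(z)=\int\Delta_t(z,z')\,\nu_t(dz')=(\sigma_t-\gamma_tg)F_t(x)-aK_t(x).$$

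Put $\ell_t=\log(\nu_t/\nu)$. Liouville's formula gives
$$\ell_t(z_t)=\log\frac qp(x_0)-\int_0^t\bar\Delta_r(z_r)\,dr. \tag{10}$$
In particular, $\ell$ is jointly $C^1$, and
$$\partial_t\ell_t+\bar v_t\cdot\nabla\ell_t+\bar\Delta_t=0. \tag{11}$$

Antisymmetry gives $\int\bar\Delta_t\,d\nu_t=0$. Taking expectations in (10) then shows that relative entropy is conserved:
$$\mathrm{KL}(q_t\|p)+\frac12\int(m_t^2+n_t^2)\,q=\mathrm{KL}(\nu_t\|\nu)=\mathrm{KL}(q\|p)\le\varepsilon^2.$$
By Pinsker's and Jensen's inequalities,
$$\int|q_t-p|+\int(|m_t|+|n_t|)\,q\le C\varepsilon. \tag{12}$$

By the Stein identity, the first part of $K_t(x)$ equals $\sigma_t\int h(x,y)(q_t-p)(y)\,dy$. It follows from (12) that $F_t$, $K_t$, $\bar v_t$ and their spatial derivatives are all bounded by $C\varepsilon$. Since $\tau\varepsilon\le1$, the Jacobians of $z_0\mapsto z_t$ and of its inverse have norm at most $C$. Moreover,
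$$|\varphi_t-\mathrm{id}|+|m_t|+|n_t|+|\nabla m_t|+|\nabla n_t|\le C\tau\varepsilon. \tag{13}$$
Finally, $|\nabla\bar\Delta_t(z)|\le C\varepsilon(1+|a|+|g|)$. Differentiating (10) in $z_0$ yields
$$\|\nabla\ell_t\|_{L^2(\nu_t)}\le C(1+t)\varepsilon. \tag{14}$$

**Step 2: total variation.** Let $\rho_t(\mathbf z)=\exp\sum_i\ell_t(z_i)$ be the density of $\nu_t^{\otimes N}$ with respect to $\mu$. Since $\Phi_t$ preserves $\mu$, the true state $\mathbf z(t)$ has density $\rho_0\circ\Phi_t^{-1}$. Hence
$$
\begin{aligned}
2\,\mathrm{TV}\big(\mathrm{Law}(\mathbf z(t)),\nu_t^{\otimes N}\big)&=\int|\rho_t\circ\Phi_t-\rho_0|\,d\mu\\
&\le\int_0^t\!\!\int|\partial_r\rho_r+V_r\cdot\nabla\rho_r|\,d\mu\,dr=\int_0^t\mathbb E_{\nu_r^{\otimes N}}|R_r|\,dr,
\end{aligned}\tag{15}
$$
where
$$R_r=\sum_i\partial_r\ell_r(z_i)+\frac1N\sum_{i\ne j}\chi(z_i,z_j),\qquad \chi(z,z')=\nabla\ell_r(z)\cdot v_r(z,z').$$

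We compute the two projections of $\chi$ under $\nu_r$. The first is
$$\chi_1(z):=\int\chi(z,z')\,\nu_r(dz')=\nabla\ell_r(z)\cdot\bar v_r(z).$$
For the second, note that $\operatorname{div}_z(\nu_rv_r)=\nu_r(\chi+\Delta_r)$, which is integrable by (14). Its integral vanishes, so by antisymmetry
$$\chi_2(z'):=\int\chi(z,z')\,\nu_r(dz)=-\int\Delta_r(z,z')\,\nu_r(dz)=\bar\Delta_r(z').$$

In particular $\chi$ is centred, and (11) says that $\partial_r\ell_r=-\chi_1-\chi_2$. The terms of order $\sqrt N$ in $R_r$ therefore cancel:
$$R_r=\frac1N\sum_{i\ne j}\tilde\chi(z_i,z_j)-\frac1N\sum_i(\chi_1+\chi_2)(z_i).$$
Here $\tilde\chi(z,z')=\chi(z,z')-\chi_1(z)-\chi_2(z')$ is centred in each argument. By orthogonality,
$$\mathbb E R_r^2\le2\,\mathbb E\tilde\chi^2+\frac2N\big(\mathbb E\chi_1^2+\mathbb E\chi_2^2\big)\le2\,\mathbb E\chi^2.$$
Since $|v_r(z,z')|\le C(1+|a'|+|g'|)$, equation (14) gives $\mathbb E|R_r|\le C(1+r)\varepsilon$. By (15),
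$$\mathrm{TV}\big(\mathrm{Law}(\mathbf z(\tau)),\nu_\tau^{\otimes N}\big)\le C\tau^2\varepsilon. \tag{16}$$
This proves (4) with $\bar q=q_\tau$ and $\eta=n_\tau\circ\varphi_\tau^{-1}$.

**Step 3: linearisation.** Let $J_t=-\int_0^t\sigma_r\,F_r\circ\varphi_r\,dr$, so that $|J_t|\le C\tau\varepsilon$. Liouville's formula gives $(p\circ\varphi_t)\det\nabla\varphi_t=p\,e^{-J_t}$. Thus
$$(q_t/p)\circ\varphi_t=(1+u)e^{J_t},$$
which proves the last claim of the theorem.

Under the change of variables $\varphi_t$, the measure $q_t-p$ becomes $(u+1-e^{-J_t})p$. By (12), $\int|1-e^{-J_t}|\,p\le C\varepsilon$. Together with $|J_t|\le C\tau\varepsilon\le C$, this gives
$$\int|1-e^{-J_t}-J_t|\,p\le C\tau\varepsilon^2. \tag{17}$$

Put $U_t=u+J_t$, and write the first part of $K_t\circ\varphi_t$ as
$$\sigma_t\int h(\varphi_t(x),\varphi_t(y))\,\big(u+1-e^{-J_t}\big)(y)\,p(y)\,dy.$$
In the equations for $\dot J_t,\dot m_t,\dot n_t$, make the following three replacements in turn.

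1. Replace $h(\varphi_t(x),\varphi_t(y))$ by $h(x,y)$.
2. Replace $m_tq$ and $n_tq$ by $m_tp$ and $n_tp$.
3. Replace $1-e^{-J_t}$ by $J_t$.

By (12), (13) and (17), each replacement costs at most $C\tau\varepsilon^2$, uniformly in $x$. So, up to such errors,
$$\dot U=-\sigma_tTm,\qquad \dot m=T(\sigma_tU-\gamma_tn),\qquad \dot n=\gamma_tTm, \tag{18}$$
with initial value $(u,0,0)$. The generator of (18) is skew-adjoint on $L^2(p)^3$, so its propagators are isometries. By Duhamel's formula, $(U_\tau,m_\tau,n_\tau)$ is within $C\tau^2\varepsilon^2$ of the exact solution of (18).

**Step 4: the linear system.** For that exact solution, set $D=\gamma_tU+\sigma_tn$ and $E=\sigma_tU-\gamma_tn$. Then
$$\dot D=-\omega E,\qquad \dot E=\omega D-Tm,\qquad \dot m=TE.$$
The vector $(D,E,m)$ equals $(u,0,0)$ at time $0$, and $(n,U,m)$ at time $\tau$.

Expand in an eigenbasis of the compact operator $T$. For an eigenvalue $\lambda$, the three coefficients rotate about the axis $(\lambda,0,\omega)$. The point $(1,0,0)$ is at distance $\omega/\sqrt{\lambda^2+\omega^2}$ from this axis, so it moves by at most
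$$\frac{2\omega}{\sqrt{\lambda^2+\omega^2}}\le\frac{\pi}{\sqrt{1+\tau^2\lambda^2}}.$$
Combining this with Step 3, the solution of (9) satisfies
$$\|n_\tau-u\|+\|U_\tau\|+\|m_\tau\|\le C\delta. \tag{19}$$

By (13), composing $n_\tau$ or $m_\tau$ with $\varphi_\tau^{-1}$ changes it by at most $C\tau^2\varepsilon^2$, uniformly. Hence $\|\eta-u\|\le C\delta$, and (13) also gives $\sup|\eta|\le C\tau\varepsilon$. Finally,
$$\|\bar q/p-1\|^2=\int(u+1-e^{-J_\tau})^2e^{J_\tau}p\le C\big(\|U_\tau\|+\tau^2\varepsilon^2\big)^2\le C\delta^2.$$
This proves (3). ∎

### D.3 Proof of Proposition 3.4

The Stein kernel is $f_\lambda(x)f_\lambda(y)$, where $f_\lambda(x)=\psi'(x/\lambda)-\lambda x\psi(x/\lambda)$. The function $\psi'(x)=\cos x+\cos2x$ has range $[-9/8,2]$.

By Dirichlet's simultaneous approximation theorem, there are arbitrarily small $\lambda$ for which all the $X_i/\lambda$ are arbitrarily close to $2\pi\mathbb Z$. So the observed supremum is at least $4N(N-1)$.

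If $e$ is not constant, then at least $2(N-1)$ ordered pairs have $e_ie_j=-1$. For those pairs, $e_ie_j\psi'(X_i/\lambda)\psi'(X_j/\lambda)\le9/4$. Since $\lambda\le N^{-2}$, on the event $\max_i|X_i|\le\sqrt N$ the supremum is at most
$$4N(N-1)-\tfrac72(N-1)+C\sqrt N.$$
With probability tending to one, this event holds and none of the $B$ sign vectors is constant. The test then rejects. ∎

### D.4 Proof of Theorem 3.5

By (4), we may assume that $(Y,G)$ is the regression sample, at a cost of $C\tau^2\varepsilon$. We then have $\bar q\le Cp$ and $\mathbb E[G_i^2\mid Y]\le C$.

*The threshold.* Given $Y$, the process $H\mapsto (G^b)^\top HG^b$, indexed by symmetric matrices with zero diagonal, has subexponential increments in Frobenius norm. The chaining bound of Dirksen (2015, Theorem 3.2) gives
$$\mathbb P\big(S(Y,G^b)\ge C(\Gamma+x)\mid Y\big)\le e^{-x},\qquad x\ge1.$$
Let $s_*=C(\Gamma+\log(10/(\alpha\beta)))$. By Markov's inequality, with probability at least $1-\beta/5$, at most $\alpha B/2$ replicates reach $s_*$. Since $B\ge2/\alpha$, the test then rejects if $S(Y,G)\ge s_*$.

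*The signal.* Let $f=\eta\bar q/p$, so that $\|f-u\|\le C\delta$ by (3). The U-statistic $Q=G^\top H_kG/(N(N-1))$ has mean $\vartheta=\langle f,T_kf\rangle$. Since $T_k$ is positive semidefinite,
$$\sqrt\vartheta\ge\mathrm{KSD}_k-C\|T_k\|_{\rm op}^{1/2}\delta\ge\tfrac12\mathrm{KSD}_k,$$
provided the constant in (7) is large enough. Hoeffding's variance formula gives
$$\operatorname{var}Q\le C\Big(\frac{\|T_kf\|^2}N+\frac{C_k}{N^2}\Big)\le C\Big(\frac{\vartheta\sqrt{C_k}}N+\frac{C_k}{N^2}\Big).$$

By (7) and Chebyshev's inequality, $Q\ge\vartheta/2$ with probability at least $1-\beta/5$. By Markov's inequality, $\|H_k\|_F^2\le CN^2C_k/\beta$ with the same probability. On both events,
$$S(Y,G)\ge\frac{\sqrt\beta\,N\vartheta}{C\sqrt{C_k}}\ge s_*,$$
using (7) and $\log(10/\beta)\le C/\sqrt\beta$. ∎

*The inverse multiquadric example.* Each entry of $H_k$ is a polynomial of degree at most four in $\Lambda$, multiplied by $(1+|\Lambda(Y_i-Y_j)|^2)^{-5/2}$. The squared normalised entries are therefore rational functions of degree $O(N^2)$. The positions of all normalised entries in a grid of mesh $r/N$ are determined by the signs of $O(N^3/r)$ polynomials of degree $O(N^2)$. By Warren (1968), there are at most $(CN^5/r)^{dd'}$ sign patterns. Hence $\Gamma\le Cdd'\log N$.

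### D.5 Proof of Theorem 3.6

(i) Starting from $\nu_\tau$, first change the marginal $\bar q$ to $p$. Then change the conditional means $(m_\tau\circ\varphi_\tau^{-1},\eta)$ to $(0,u)$. By (3), (13) and (19), each change costs at most $C\delta$ in Hellinger distance. The $N$-fold products therefore differ by at most $C\sqrt N\delta$ in total variation.

By (16), the law of $\mathbf z(\tau)$ is within $C(\tau^2\varepsilon+\sqrt N\delta)$ of the law of a sample from $\mathsf R_u$ with independent Gaussians appended. Dropping the $A_i$ proves the first claim. Applying $\Phi_\tau^{-1}$ proves the second.

(ii) Here $\varepsilon=O(N^{-1/2})$, so the bound in (i) is
$$O\big(\tau^2N^{-1/2}+\|(I+\tau^2T^2)^{-1/2}f\|\big)\to0.$$
We may therefore work under $\mathsf R_u^{\otimes N}$.

Let $(\lambda_{k,r},e_{k,r})$ be the eigenpairs of $T_k$ with nonzero eigenvalue. The kernel $gg'h_k(y,y')$ has eigenfunctions $g\,e_{k,r}(y)$, and the score of the regression model is $g\,f(y)$. These functions have the same inner products as the $e_{k,r}$ and $f$.

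Apply the limit theorem for degenerate U-statistics and Le Cam's third lemma. After division by $N$, the statistics (5) and the original sums $\sum_{i\ne j}h_k(X_i,X_j)$ both converge, jointly in $k$, to
$$\sum_r\lambda_{k,r}\Big[\big(\mathbb W(e_{k,r})+\langle f,e_{k,r}\rangle\big)^2-1\Big],$$
where $\mathbb W$ is an isonormal process on $L^2(p)$. In both procedures, the replicates converge jointly to independent copies of this limit with $f=0$. The decision of KSDAgg depends only on the ordering of these values for each kernel, and ties have probability zero in the limit. So the limiting powers agree. ∎

### D.6 Proof of Theorem 3.7

The level follows from Theorem 3.1 and a union bound. Constants below may depend on $\alpha,\beta,\theta,b,\kappa$. Taking $C'$ large lets us assume that $N$ is large.

Let $\rho=\|u\|$. Hölder's inequality in an eigenbasis gives $\|T^{\theta-x}w\|\le\rho^{1-x/\theta}$ for $0\le x\le\theta$. Writing $u=T(T^{\theta-1}w)$, we obtain $|u|,|\nabla u|\le\rho^{1-1/\theta}$. For small $\rho$, it follows that
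$$\varepsilon\le2\rho^{1-1/\theta},\qquad \delta\le\rho^{1-1/\theta}/\tau+4\tau^2\rho^{2-2/\theta}.$$

Choose a dyadic $\tau\in[K\rho^{-1/\theta},2K\rho^{-1/\theta}]$, with $K$ a large constant. Since $\theta>4$, taking $c'$ small ensures that $\delta\le2\rho/K$, that $1/2\le\bar q/p\le2$, and that the bound in (4) is at most $\beta/5$. We now work with the regression sample.

By Markov's inequality and (3),
$$|\eta(Y)-u(Y)|^2\le N\rho^2/100$$
with probability at least $1-\beta/5$, if $K$ is large. The variable $|u(Y)|^2$ has mean at least $N\rho^2/2$ and variance at most $2N\rho^2$. Since $N\rho^2$ is large, $|u(Y)|^2\ge N\rho^2/4$ with probability at least $1-\beta/5$.

Let $\hat\lambda_r$ be the eigenvalues of $(h(Y_i,Y_j)/N)_{i,j}$. The squared norm of $u$ in the RKHS of $h$ is $\|T^{\theta-1/2}w\|^2\le\rho^{2-1/\theta}$. Consequently,
$$|(I-\Pi_M)u(Y)|^2\le N\hat\lambda_{M+1}\,\rho^{2-1/\theta}.$$
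Remove the first $M/2$ terms from the Mercer expansion of $h$. The remaining matrix is positive semidefinite, with expected trace at most $2\sum_{r>M/2}\lambda_r$. By Weyl's inequality,
$$\mathbb E\hat\lambda_{M+1}\le\frac4M\sum_{r>M/2}\lambda_r\le CM^{-b}.$$

Choose a dyadic $M$ of order $K\rho^{-1/(\theta b)}$. For large $K$, we then have $|(I-\Pi_M)u(Y)|^2\le N\rho^2/100$ with probability at least $1-\beta/5$. Since $\rho\ge N^{-1/2}$, both $\tau$ and $M$ belong to the grid, and $M<N$.

On these three events, $|\Pi_MG|^2$ is, given $Y$, noncentral chi-squared with $M$ degrees of freedom and noncentrality at least $(3/10)^2N\rho^2$. The rejection threshold is at most $M+2\sqrt{Mx}+2x$, where $x=\log(L^2/\alpha)\le C\log\log N$. By Chebyshev's inequality, the test rejects with conditional probability at least $1-\beta/5$ if
$$N\rho^2\ge C\Big(\rho^{-1/(2\theta b)}\sqrt{\log\log N}+\log\log N\Big).$$
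This follows from the assumed lower bound on $\rho^2$. Adding the five error probabilities completes the proof. ∎
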